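# A SHORT PROOF OF STRONG CONVERGENCE OF THE MULTI-STEP ITERATION WITH ERRORS UNDER CONDITION (B)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Saluja's convergence theorem for the multi-step iteration with errors. It concerns finitely many uniformly equi-continuous, asymptotically quasi-nonexpansive self-mappings of a convex set $K$ in a uniformly convex Banach space. The mappings have a common fixed point and satisfy Condition (B), the step sizes stay away from $0$ and $1$, and the perturbations are summable. One chain of inequalities, which begins and ends with zero, treats all stages of the iteration together, and uniform convexity is used only through its definition. The iterates converge, and their limit is a common fixed point whenever it lies in $K$, in particular when $K$ is closed. An example shows that this proviso, which the original proof uses tacitly, cannot be omitted.

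2020 *Mathematics Subject Classification.* Primary 47H10; Secondary 47J25, 47H09.

*Key words and phrases.* Multi-step iteration, asymptotically quasi-nonexpansive mapping, Condition (B), uniform convexity, strong convergence.

## 1. Introduction and Preliminaries

Let $K$ be a nonempty convex subset of a real Banach space $E$, and write $F(T)$ for the fixed point set of $T\colon K\to K$. One calls $T$ *asymptotically quasi-nonexpansive* when $F(T)\neq\emptyset$ and, for some numbers $k_n\geqslant1$ tending to $1$,

$$\|T^nx-p\|\leqslant k_n\|x-p\|\qquad(x\in K,\ p\in F(T),\ n\geqslant1).$$

One calls $T$ *uniformly equi-continuous* [12] when to each $\varepsilon>0$ there corresponds $\eta>0$ with

$$\|x-y\|<\eta\ \Longrightarrow\ \|T^nx-T^ny\|\leqslant\varepsilon\qquad(x,y\in K,\ n\geqslant1).$$

An asymptotically nonexpansive mapping in the sense of Goebel and Kirk [3] has both properties if it has a fixed point.

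The iterations of Mann [11], Ishikawa [6], and Xu and Noor [18] have one, two and three stages respectively. Kuhfittig [10] used one stage for each member of a finite family of nonexpansive mappings, and Khan and Kohlenbach [8] obtained explicit bounds for his scheme. Khan, Domlo and Fukhar-ud-din [7] treated asymptotically quasi-nonexpansive families. Imnang and Suantai [5] and Saluja [14] allowed error terms of the kind proposed by Y. Xu [20].

For $T_1,\dots,T_N\colon K\to K$ and $x_1\in K$, the scheme of [14] reads

$$
\begin{aligned}
x_n^{(0)}&=x_n,\\
x_n^{(i)}&=\alpha_n^{(i)}T_i^nx_n^{(i-1)}+\beta_n^{(i)}x_n+\gamma_n^{(i)}u_n^{(i)}\qquad(1\leqslant i\leqslant N),\\
x_{n+1}&=x_n^{(N)}.
\end{aligned}\tag{1.1}
$$

Here $\alpha_n^{(i)},\beta_n^{(i)},\gamma_n^{(i)}$ are nonnegative with sum $1$, and the $u_n^{(i)}$ lie in a bounded subset of $K$.

Put $F=\bigcap_{i=1}^NF(T_i)$. The family satisfies *Condition (B)* if

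$$f(d(x,F))\leqslant\sum_{i=1}^N\theta_i\|x-T_ix\|\qquad(x\in K)\tag{1.2}$$

for some weights $\theta_i\geqslant0$ with sum $1$ and some nondecreasing $f\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. For a single mapping this is the condition of Senter and Dotson [16].

Saluja's main result [14, Theorem 2.1] is the strong convergence of (1.1) under Condition (B) and the hypotheses (H) listed in Section 2. Its proof follows the customary route. A lemma on recursive inequalities (see [17]) shows that $\lim\|x_n-p\|$ exists. One then descends through the stages, applying Schu's lemma [15] on variable convex combinations at each stage to obtain its hypothesis at the stage below. The same descent appears in [2, Lemma 2.8]. Another route, taken in [18], rests on H. K. Xu's inequality [19] for powers of the norm.

Our aim is a proof that needs none of these three auxiliary results and no descent. We split off a fixed share of a midpoint at each stage. The lower limits of the distances to a fixed point then satisfy linear inequalities with constant coefficients, which close up into the chain (2.3).

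The only preliminary is the definition of uniform convexity: $v_n-w_n\to0$ whenever $v_n,w_n$ lie in the closed unit ball and $\|(v_n+w_n)/2\|\to1$. We use it at a radius $r\geqslant0$, in the form

$$\limsup_{n\to\infty}\max\{\|v_n\|,\|w_n\|\}\leqslant r\leqslant\liminf_{n\to\infty}\Big\|\frac{v_n+w_n}{2}\Big\|\quad\Longrightarrow\quad v_n-w_n\to0.\tag{1.3}$$

Indeed, the premise forces both the maximum and the norm of the midpoint to tend to $r$. This settles the case $r=0$, and for $r>0$ one divides $v_n,w_n$ by the maximum.

## 2. Main Results

Throughout this section we assume the following hypotheses, taken from [14].

**(H)** $E$ is a uniformly convex Banach space and $K\subset E$ is nonempty and convex. The mappings $T_1,\dots,T_N\colon K\to K$ are uniformly equi-continuous and asymptotically quasi-nonexpansive with sequences $\{k_n^{(i)}\}$, and $F\neq\emptyset$. The numbers $k_n=\max_ik_n^{(i)}$ satisfy $\sum_n(k_n-1)<\infty$. The sequence $\{x_n\}$ is given by (1.1), where for each $i$

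(i) $0<\delta_1\leqslant\alpha_n^{(i)}\leqslant\delta_2<1$ for all $n\geqslant n_0$,

(ii) $\sum_n\gamma_n^{(i)}<\infty$.

We write

$$z_n^{(i)}=T_i^nx_n^{(i-1)},\qquad c=\sup_{n,i}\|u_n^{(i)}\|,\qquad\lambda_n=k_n+\max_i\gamma_n^{(i)},\qquad\Lambda_n=\prod_{j\geqslant n}\lambda_j^N.$$

Since $\lambda_n\geqslant1$ and $\sum_n(\lambda_n-1)<\infty$, the products are finite and $\Lambda_n\to1$. In the first lemma, a constant added to the distance absorbs the error terms.

**Lemma 2.1.** *Assume* (H). *For $p\in F$ put $\varphi(x)=\|x-p\|+c+\|p\|$. Then*

$$\varphi(x_m)\leqslant\Lambda_n\varphi(x_n)\qquad(m\geqslant n).\tag{2.1}$$

*Moreover, $r=\lim_n\|x_n-p\|$ exists and is finite, and $\limsup_n\|z_n^{(i)}-p\|\leqslant r$ for each $i$.*

*Proof.* The function $\varphi$ is convex, $\varphi(z_n^{(i)})\leqslant k_n\varphi(x_n^{(i-1)})$, and $\varphi(u_n^{(i)})\leqslant2(c+\|p\|)\leqslant2\varphi(x_n)$. As $\alpha_n^{(i)}k_n+\beta_n^{(i)}+2\gamma_n^{(i)}\leqslant\lambda_n$, the scheme gives

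$$\varphi(x_n^{(i)})\leqslant\lambda_n\max\{\varphi(x_n^{(i-1)}),\varphi(x_n)\},\qquad\text{whence}\qquad\varphi(x_n^{(i)})\leqslant\lambda_n^i\varphi(x_n).$$

Iterating the case $i=N$ yields (2.1). Thus $\{\varphi(x_n)\}$ is bounded and $\limsup_m\varphi(x_m)\leqslant\liminf_n\varphi(x_n)$, so $r$ exists. The last assertion follows from $\varphi(z_n^{(i)})\leqslant\lambda_n^i\varphi(x_n)$. $\square$

**Lemma 2.2.** *Assume* (H). *Then $\|x_n-T_ix_n\|\to0$ for each $i$.*

*Proof.* Fix $p\in F$ and let $r$ be as in Lemma 2.1. Put $\delta=\min\{\delta_1,1-\delta_2\}$. In terms of the midpoint $y_n^{(i)}=\frac12(x_n+z_n^{(i)})$, the scheme is

$$x_n^{(i)}=2\delta\,y_n^{(i)}+(\alpha_n^{(i)}-\delta)z_n^{(i)}+(1-\alpha_n^{(i)}-\delta)x_n+\gamma_n^{(i)}(u_n^{(i)}-x_n).\tag{2.2}$$

For $n\geqslant n_0$ the first three coefficients are nonnegative with sum $1$. The last term tends to $0$ because $\{x_n\}$ is bounded. By Lemma 2.1 and the definition of $y_n^{(i)}$,

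$$
\begin{aligned}
\|x_n^{(i)}-p\|&\leqslant2\delta\|y_n^{(i)}-p\|+(1-2\delta)r+o(1),\\
2\|y_n^{(i)}-p\|&\leqslant\|x_n-p\|+k_n\|x_n^{(i-1)}-p\|.
\end{aligned}
$$

Let $a_i=r-\liminf_n\|x_n^{(i)}-p\|$ and $b_i=r-\liminf_n\|y_n^{(i)}-p\|$. On taking lower limits, these two inequalities become $2\delta b_i\leqslant a_i$ and $a_{i-1}\leqslant2b_i$. Since $x_n^{(0)}=x_n$ and $x_n^{(N)}=x_{n+1}$, we obtain

$$0=a_0\leqslant2b_1\leqslant\frac{a_1}{\delta}\leqslant\frac{2b_2}{\delta}\leqslant\frac{a_2}{\delta^2}\leqslant\dots\leqslant\frac{2b_N}{\delta^{N-1}}\leqslant\frac{a_N}{\delta^N}=0.\tag{2.3}$$

So every $b_i$ vanishes. Now (1.3), applied to $x_n-p$ and $z_n^{(i)}-p$, gives $z_n^{(i)}-x_n\to0$ for every $i$.

Write $v_n\sim w_n$ for $v_n-w_n\to0$. We have just shown that $z_n^{(i)}\sim x_n$, so (2.2) gives $x_n^{(i)}\sim x_n$ for all $i$. In particular $x_{n+1}\sim x_n$, and therefore $x_{n+1}^{(i-1)}\sim x_n^{(i-1)}$. Using uniform equi-continuity twice, we conclude that

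$$T_ix_n\sim T_iz_n^{(i)}=T_i^{n+1}x_n^{(i-1)}\sim T_i^{n+1}x_{n+1}^{(i-1)}=z_{n+1}^{(i)}\sim x_{n+1}\sim x_n.\qquad\square$$

**Theorem 2.1.** *Assume* (H) *and Condition* (B). *Then $\{x_n\}$ converges strongly to a point $q$ in the closure of $F$ in $E$. If $q\in K$, and in particular if $K$ is closed, then $q$ is a common fixed point of $T_1,\dots,T_N$.*

*Proof.* By Lemma 2.2 and (1.2), $f(d(x_n,F))\to0$. As $f$ is nondecreasing and positive on $(0,\infty)$, this gives $d(x_n,F)\to0$. Choose $p_n\in F$ with $x_n-p_n\to0$. Then $\{p_n\}$ is bounded, and (2.1) with $p=p_n$ gives

$$\sup_{m\geqslant n}\|x_m-p_n\|\leqslant\Lambda_n\|x_n-p_n\|+(\Lambda_n-1)(c+\|p_n\|)\longrightarrow0.$$

Hence $\{x_n\}$ is a Cauchy sequence, and its limit $q$ is also the limit of $\{p_n\}$. If $q\in K$, continuity gives $T_iq=\lim_nT_ip_n=\lim_np_n=q$ for each $i$. $\square$

The same lemmas yield the companion result [14, Theorem 2.2], which involves the following notion.

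**Definition 2.1.** A mapping $T\colon K\to K$ is *semi-compact* if each bounded sequence $\{v_n\}\subset K$ with $v_n-Tv_n\to0$ has a subsequence converging to a point of $K$.

**Theorem 2.2.** *Assume* (H), *and let some $T_i$ be semi-compact. Then $\{x_n\}$ converges strongly to a point of $F$.*

*Proof.* By the two lemmas and semi-compactness, a subsequence of $\{x_n\}$ tends to some $q\in K$. Lemma 2.2 and continuity give $q\in F$. By Lemma 2.1, $\lim_n\|x_n-q\|$ exists, and the subsequence shows that it is $0$. $\square$

**Remark 2.1.** Several ingredients above are known. Splitting off a midpoint, as in (2.2), is the device behind the convexity estimate used by Groetsch [4]; see also [9, Lemma 2.1]. Forcing equality along nested averages is the classical way to identify their fixed points for nonexpansive mappings in strictly convex spaces [1, 10], and (2.3) is an asymptotic counterpart of it. The last line of the proof of Lemma 2.2 condenses the usual passage from $T^n$ to $T$ [12, 14, 15]. The simplification offered here lies in the chain (2.3) and in the use of $\varphi$, which makes one estimate serve for boundedness, for the existence of $r$ and for the Cauchy property.

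**Remark 2.2.** The Cauchy argument in Theorem 2.1 is the standard one for almost monotone distances. A general short principle of this type is due to Saejung, Suantai and Yotkaew [13]. At the corresponding place, [14] uses $\|x_n-p\|\leqslant\|x_{n_0}-p\|$ for $n\geqslant n_0$, which need not hold when $k_n>1$ or when errors are present. Inequality (2.1) supplies what is needed.

**Remark 2.3.** In [14, Theorem 2.1] the set $K$ is not stated to be closed, but the proof takes for granted that the limit belongs to $K$. Every common fixed point lies in $K$, so Theorem 2.1 gives the conclusion of [14] in every case in which that conclusion is true. The following example shows that it can fail when $K$ is not closed.

**Example 2.1.** In the Euclidean plane take the convex set $K=[0,\infty)^2\setminus\{(0,0)\}$, let $N=1$, and define

$$T(s,t)=(s,t/2).$$

This is a nonexpansive self-mapping of $K$ with $F=\{(s,0):s>0\}$. For $x=(s,t)\in K$ we have $d(x,F)=t=2\|x-Tx\|$, so Condition (B) holds with $f(t)=t/2$. Choose $\alpha_n^{(1)}=\beta_n^{(1)}=\frac12$, $\gamma_n^{(1)}=0$ and $u_n^{(1)}=x_1=(0,1)$. Then (H) holds, and $x_n=(0,t_n)$ with

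$$0<t_{n+1}=\tfrac12(1+2^{-n})t_n\leqslant\tfrac34t_n.$$

Thus $x_n\to(0,0)$, which is not in $K$ and hence is not a fixed point of $T$.

## 3. Conclusion

Both convergence theorems of [14] follow from the estimate (2.1), the chain (2.3) and the definitions of the notions involved. The hypotheses are those of [14]. The only qualification is that, under Condition (B), the limit must lie in $K$ in order to be a common fixed point. This is automatic for closed $K$, and Example 2.1 shows that it cannot be dropped.
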